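\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sR}{\mathfrak R}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Stochastic Zeroth-Order Optimization with Lipschitz Hessian:\\ A Short Proof of the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider minimizing an $M$-strongly convex function on $\R^d$ from $T$ noisy evaluations, when its Hessian is $\rho$-Lipschitz in Frobenius norm. Yu, Wang, Huang, Lei and Lee proved that the minimax simple regret has order $d\rho^{2/3}M^{-1}T^{-2/3}$. The main difficulty is that the Hessian can be arbitrarily large. We give a short proof of their upper and lower bounds. Our algorithm repeats one step, Nesterov's modified Gauss--Newton step for the equation $\nabla f=0$, computed from finite differences. Its convergence follows from the triangle inequality and a scalar induction that holds on every sample path. The proof also bounds the gradient at the output, and the algorithm needs to know neither $M$ nor the distance to the minimizer.
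\end{abstract}

\section{Introduction}

In \emph{stochastic zeroth-order optimization}, which goes back to \citet{kw}, an algorithm looks for the minimum of an unknown function and sees only noisy values at points of its choice. After $T$ queries it is charged the expected gap between the value at its last point and the minimum. This gap is the \emph{simple regret}. Section~\ref{sec:form} defines the model.

For strongly convex objectives with Lipschitz Hessian, the literature treats two settings.
\begin{enumerate}
\item \textbf{Bounded Hessian.} If the gradient is also Lipschitz, stochastic gradient descent with randomized finite differences attains the optimal rate $T^{-2/3}$ \citep{pt,apt,acpt}. For smoothness measured in operator norm, the optimal dependence on the dimension was determined by \citet{zhang} and \citet{loginov}.
\item \textbf{Unbounded Hessian.} Without a Lipschitz gradient, no step size suits the whole class. \citet{yu} proved that the rate is still $T^{-2/3}$, and that the optimal dependence on the dimension is linear when smoothness is measured in Frobenius norm.
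\end{enumerate}
This paper gives a short proof of the theorem of \citet{yu}, for their full function class and with universal constants.

\paragraph{Summary of technical contributions.}
First, we treat the problem as solving $\nabla f=0$. Each step estimates an affine model of $\nabla f$ and minimizes its norm plus a quadratic penalty. Up to an additive error, the new point is as good as every competitor that pays twice this penalty. This one inequality removes the dependence on the size of the Hessian, gives global convergence, and gives the final rate. It holds however bad the estimates are, so there are no failure events to analyze. Second, we absorb the error of the Hessian estimate into the penalty, where its dimension factors affect only lower-order terms. The estimate can therefore be crude, and need not be positive definite or even symmetric. Third, we obtain the sharp bias bound of \citet{yu} in a few lines from the mean value inequality for subharmonic functions. For the lower bound we apply the usual hypercube argument \citep{tsybakov,shamir,apt,yu} to a quadratic perturbed by sines.

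\paragraph{Additional related works on unbounded Hessians.}
\citet{hong} refine the theorem to rates that depend on the Hessian at the minimizer. They use the bootstrapping stage of \citet{yu} as a subroutine. The closest recent work is \citet[Theorem~3]{loginov}, which proves the rate again by first fitting the low-order polynomial part of $f$. That result is nonasymptotic and covers higher orders of smoothness, neither of which we pursue. Table~\ref{tab} and Appendix~\ref{app:comp} compare the approaches.

The step we use is due to \citet{nesterov}, who proved global and locally quadratic convergence for nondegenerate systems of equations with exact data. Our induction is a version of that argument with additive errors. Stochastic variants have been studied in other oracle models, for example by \citet{yg}. The division of the budget into many cheap steps and one expensive step comes from \citet{yu}, who also track the gradient norm in their first stage.

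\begin{table}[t]
\centering\small
\begin{tabular}{l p{6.3cm} l}
\toprule
Proof & Parts of the algorithm & Assumed known\\
\midrule
\citet{yu} & three estimators, a Newton iteration with thresholded eigenvalues, and a different final step & $\rho,M$\\
\citet{loginov} & a pilot polynomial fit, followed by an iterative method & $\rho,M,R$\\
\textbf{This paper} & one estimator and one repeated step & $\rho$\\
\bottomrule
\end{tabular}
\caption{Proofs of the upper bound $O(d\rho^{2/3}M^{-1}T^{-2/3})$. Here $R$ bounds the norm of the minimizer.}
\label{tab}
\end{table}

\paragraph{Related works on gradient estimators.}
Sampling on a sphere estimates the average of the gradient over the enclosed ball \citep{ny,fkm}. \citet{yu} saw that the resulting bias is governed by the trace of the Hessian, and found its sharp bound. We take central differences along a random orthonormal basis, as in \citet{kozak} and \citet{fw}. This estimator is exact on quadratics in the absence of noise. Its error therefore does not depend on the size of the Hessian, as \citet{loginov} also observe.

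\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $e_1,\dots,e_d$ for the standard basis. The letter $C$ denotes universal constants that may change from line to line. The symbols $O$ and $o$ refer to $T\to\infty$. In the proofs they may depend on $d,\rho,M,R$, but never on $f$. For a random scalar or vector $X$, let $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. The triangle inequality in $L^4$ gives, for real random variables $X_j$,
\begin{equation}\label{eq:mink}
\big\|(X_1^2+\dots+X_N^2)^{1/2}\big\|_{L^8}\le \sqrt N\,\max_j\|X_j\|_{L^8}.
\end{equation}

\section{Problem Formulation}\label{sec:form}

For $\rho,M,R>0$, let $\mathcal F(\rho,M,R)$ consist of the twice differentiable functions $f:\R^d\to\R$ with the following properties.
\begin{enumerate}
\item[(A1)] $\|\nabla^2f(x)-\nabla^2f(x')\|_{\rm F}\le\rho\|x-x'\|$ for all $x,x'$.
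\item[(A2)] All eigenvalues of $\nabla^2f(x)$ exceed $M$, for all $x$.
\item[(A3)] The minimizer $x^*$ of $f$ satisfies $\|x^*\|\le R$.
\end{enumerate}
At times $t=1,\dots,T$, an adaptive and possibly randomized algorithm chooses $x_t\in\R^d$ and observes $y_t=f(x_t)+w_t$. The minimax simple regret is
\[
\sR(T;\rho,M,R)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F(\rho,M,R)}\E\big[f(x_T)-f(x^*)\big].
\]
We assume that, conditionally on the past and on $x_t$,
\begin{equation}\label{eq:noise}
\E w_t=0\qquad\text{and}\qquad \E w_t^8\le 2^8 .
\end{equation}
The oracle sees the algorithm's random draws only through the queries, so we may include these draws in the past. \citet{yu} assume centered noise with $\Prob[|w_t|>s]\le2e^{-s^2}$, which gives $\E w_t^8\le48$. Thus \eqref{eq:noise} covers their model. It also covers standard Gaussian noise, for which $\E w_t^8=105$.

We use two standard consequences of each of (A1) and (A2). By (A1) and Taylor's formula,
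\begin{align}
\|\nabla f(x+v)-\nabla f(x)-\nabla^2f(x)v\|&\le\tfrac\rho2\|v\|^2,\label{eq:tay1}\\
|f(x+v)-f(x-v)-2\nabla f(x)\cdot v|&\le\tfrac\rho3\|v\|^3.\label{eq:tay2}
\end{align}
By (A2),
\begin{equation}\label{eq:sc}
\|z-x\|\le\frac{\|\nabla f(z)-\nabla f(x)\|}{M},
\qquad
f(x)-f(x^*)\le\frac{\|\nabla f(x)\|^2}{2M}.
\end{equation}
Also, $\nabla f$ takes every value $p\in\R^d$, because the strongly convex function $f(x)-p\cdot x$ has a minimizer.

\section{Main Results}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for all $d,\rho,M,R$, Algorithm~\ref{alg:main} satisfies
\[
\limsup_{T\to\infty}\ T^{2/3}\sup_{f\in\mathcal F(\rho,M,R)}\E\|\nabla f(x_T)\|^2\le C\,d\rho^{2/3}.
\]
Consequently, $\limsup_{T\to\infty}T^{2/3}\,\sR(T;\rho,M,R)\le C\,d\rho^{2/3}/M$.
\end{theorem}

\begin{theorem}\label{thm:lower}
If the noise variables are independent standard Gaussians, then for all $d,\rho,M,R$,
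\[
\liminf_{T\to\infty}\ T^{2/3}\,\sR(T;\rho,M,R)\ge\frac{d\rho^{2/3}}{61M}.
\]
\end{theorem}

The two bounds on $\sR$ are Theorems 3.1 and 3.2 of \citet{yu}. We prove the first in Section~\ref{sec:upper} and the second in Appendix~\ref{app:lower}.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Throughout this section, $f\in\mathcal F(\rho,M,R)$ and
\[
\delta_n=\sqrt d\,(\rho/n)^{1/3},\qquad \lambda=d^2\rho .
\]
With $n$ queries we can estimate the gradient at a given point to accuracy $C\delta_n$. We show that with $T$ queries we can find a point where the gradient itself has size $C\delta_T$.

\subsection{Key Techniques and the Iteration}

The estimator and the step are given in Algorithms~\ref{alg:grad} and~\ref{alg:step}. Each takes a point $x$ and a real number $n$, and makes at most $n$ queries. The function $\Psi$ in Algorithm~\ref{alg:step} is strongly convex for every matrix $H$, so the step is always well defined.

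\begin{algorithm}[ht]
\caption{Gradient$(x,n)$}\label{alg:grad}
\begin{algorithmic}
\State Set $m=\lfloor n/(2d)\rfloor$ and $r=\sqrt d\,(\rho^2n)^{-1/6}$
\For{$k=1,\dots,m$}
\State Draw a fresh uniformly random orthonormal basis $u_1,\dots,u_d$
\State Query the $2d$ points $x\pm ru_i$, and call the answers $y_i^\pm$
\State Set $g^{(k)}=\frac1{2r}\sum_{i=1}^d(y_i^+-y_i^-)\,u_i$
\EndFor
\State \textbf{Return} $\hat g=\frac1m\sum_{k=1}^m g^{(k)}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Step$(x,n)$}\label{alg:step}
\begin{algorithmic}
\State Set $s=\sqrt{\delta_n/\rho}$ and $g_0=\text{Gradient}(x,\,n/2)$
\State Set $g_j=\text{Gradient}(x+se_j,\,n/(2d))$ for $j=1,\dots,d$
\State Let $H$ be the matrix whose $j$th column is $(g_j-g_0)/s$
\State \textbf{Return} $x^+=x+v$, where $v\in\R^d$ minimizes $\Psi(v)=\|g_0+Hv\|+\lambda\|v\|^2$
\end{algorithmic}
\end{algorithm}

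The next two statements hold conditionally on everything that precedes the call. They are proved in Sections~\ref{sec:grad} and~\ref{sec:step}.

\begin{theorem}\label{thm:grad}
For every $x$ and every $n\ge2d^3$, the output of \textup{Gradient}$(x,n)$ satisfies
$\|\hat g-\nabla f(x)\|_{L^8}\le C\delta_n$.
\end{theorem}

\begin{proposition}\label{prop:step}
For every $x$ and every $n\ge4d^4$, there is a random variable $\xi\ge0$ with $\|\xi\|_{L^4}\le C\delta_n$ such that the output of \textup{Step}$(x,n)$ satisfies, on every sample path,
\begin{equation}\label{eq:key}
\|\nabla f(x^+)\|\le\|\nabla f(z)\|+2\lambda\|z-x\|^2+\xi
\qquad\text{for all }z\in\R^d .
\end{equation}
\end{proposition}

The full algorithm takes $K$ steps with a small budget and one more with a large budget.

\begin{algorithm}[ht]
\caption{An Algorithm Attaining the Minimax Rate}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $T,\rho$
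\State Set $K=\lceil(\log T)^2\rceil$ and $x^{(0)}=0$
\State Set $x^{(k)}=\text{Step}(x^{(k-1)},\,T/(3K))$ for $k=1,\dots,K$
\State Set $x^{(K+1)}=\text{Step}(x^{(K)},\,T/3)$
\State Make all remaining queries at $x^{(K+1)}$, so that $x_T=x^{(K+1)}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:upper} given Proposition \ref{prop:step}]
Let $T$ be so large that $T/(3K)\ge4d^4$. Let $\xi_k$ be the error term of the $k$th step, and put
\[
S_k=\xi_1+\dots+\xi_k,\quad b_1=2\lambda R^2,\quad
\theta=\min\Big\{1,\frac{M^2}{4\lambda b_1}\Big\},\quad b_{k+1}=\Big(1-\frac\theta2\Big)b_k .
\]
We claim that on every sample path
\begin{equation}\label{eq:ind}
\|\nabla f(x^{(k)})\|\le b_k+S_k\qquad(1\le k\le K).
\end{equation}
For $k=1$, take $z=x^*$ in \eqref{eq:key}. Given \eqref{eq:ind} for some $k$, write $\nabla f(x^{(k)})=p+q$ with $\|p\|\le b_k$ and $\|q\|\le S_k$. Let $z$ be the point where $\nabla f(z)=(1-\theta)p+q$. Then $\|z-x^{(k)}\|\le\theta b_k/M$ by \eqref{eq:sc}. Since $2\lambda\theta b_k/M^2\le1/2$, inequality \eqref{eq:key} gives
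\[
\|\nabla f(x^{(k+1)})\|\le(1-\theta)b_k+S_k+\frac{2\lambda\theta^2b_k^2}{M^2}+\xi_{k+1}\le b_{k+1}+S_{k+1}.
\]
This proves the claim.

For the last step take $z=x^*$ again. By \eqref{eq:sc} and \eqref{eq:ind}, $\|x^*-x^{(K)}\|\le(b_K+S_K)/M$, so
\begin{equation}\label{eq:last}
\|\nabla f(x_T)\|_{L^2}\le\frac{2\lambda}{M^2}\big(b_K+\|S_K\|_{L^4}\big)^2+C\delta_{T/3}.
\end{equation}
Here $b_K$ decays faster than every power of $T$, and
\[
\|S_K\|_{L^4}\le CK\delta_{T/(3K)}=O(K^{4/3}T^{-1/3}).
\]
The first term on the right of \eqref{eq:last} is therefore $o(T^{-1/3})$, uniformly in $f$. The second is at most $C\sqrt d\,\rho^{1/3}T^{-1/3}$. Squaring gives the gradient bound, and \eqref{eq:sc} turns it into the regret bound.
\end{proof}

\begin{remark}
The step does not seek to decrease a model of $f$, and \eqref{eq:key} contains neither $\nabla f(x)$ nor $\nabla^2f(x)$. This is why a large Hessian causes no trouble. The weight $\lambda$ enters \eqref{eq:last} only through the negligible term, which is why it may grow with $d$.
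\end{remark}

\subsection{Proof of Theorem \ref{thm:grad}}\label{sec:grad}

We use two classical inequalities.
\begin{itemize}
\item \emph{Mean value inequality} \citep[Theorem 2.1]{gt}. If $\phi\in C^2(\R^d)$ and $\Tr\nabla^2\phi\ge0$, then $\phi(x)$ is at most the average of $\phi$ over any ball centered at $x$.
\item \emph{Burkholder's inequality} \citep{burkholder}. Martingale differences $\zeta_k$ with values in a Hilbert space satisfy $\|\sum_k\zeta_k\|_{L^8}\le7\,\|(\sum_k\|\zeta_k\|^2)^{1/2}\|_{L^8}$.
\end{itemize}
The choice of $r$ and the condition $n\ge2d^3$ give
\begin{equation}\label{eq:r}
\frac{\rho r^2}{\sqrt d}=\frac{d}{r\sqrt n}=\delta_n,\qquad \rho r^3\le1,\qquad m\ge\frac n{4d}.
\end{equation}

\paragraph{Bias.}
Let $u$ be uniform on the unit sphere and $\omega$ uniform in the unit ball. Each $\pm u_i$ is distributed as $u$. By the divergence theorem, the mean of $g^{(k)}$ given the earlier repetitions is
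\[
\mu=\frac dr\,\E[f(x+ru)\,u]=\E\,\nabla f(x+r\omega).
\]
Fix a unit vector $e$ and $t>0$, and let $\psi(z)=(f(z+te)-f(z))/t$. Since $|\Tr A|\le\sqrt d\,\|A\|_{\rm F}$ for every matrix $A$, (A1) gives $|\Tr\nabla^2\psi|\le\rho\sqrt d$. The mean value inequality thus applies to $\phi(z)=\psi(z)+\frac{\rho}{2\sqrt d}\|z-x\|^2$, and yields
\[
\psi(x)-\E\,\psi(x+r\omega)\le\frac{\rho r^2}{2\sqrt d}\,\E\|\omega\|^2\le\frac{\delta_n}2 .
\]
As $t\to0$, the left side tends to $(\nabla f(x)-\mu)\cdot e$. Since $e$ is arbitrary, $\|\mu-\nabla f(x)\|\le\delta_n/2$.

\paragraph{Fluctuation.}
In the basis $u_1,\dots,u_d$, the $i$th coordinate of $g^{(k)}-\nabla f(x)$ is
\[
\frac{f(x+ru_i)-f(x-ru_i)-2r\nabla f(x)\cdot u_i}{2r}+\frac{w_i^+-w_i^-}{2r},
\]
where $w_i^\pm$ is the noise in $y_i^\pm$. By \eqref{eq:tay2}, \eqref{eq:noise} and \eqref{eq:r}, its $L^8$ norm is at most $\rho r^2/6+2/r\le3/r$. Hence $\|g^{(k)}-\nabla f(x)\|_{L^8}\le3\sqrt d/r$ by \eqref{eq:mink}. Centering at most doubles this norm, so the martingale differences $g^{(k)}-\mu$ have $L^8$ norm at most $6\sqrt d/r$. Burkholder's inequality, \eqref{eq:mink} and \eqref{eq:r} now give
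\[
\|\hat g-\mu\|_{L^8}\le\frac{42\sqrt d}{r\sqrt m}\le\frac{84\,d}{r\sqrt n}=84\,\delta_n .
\]
Adding the bias completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:step}}\label{sec:step}

Define
\[
\alpha=\|g_0-\nabla f(x)\|,\qquad \beta=\|H-\nabla^2f(x)\|_{\rm F},\qquad \xi=2\alpha+\beta^2/\lambda .
\]
We have $\beta\|v\|\le\frac{\beta^2}{2\lambda}+\frac\lambda2\|v\|^2$ and $\rho\le\lambda$. So \eqref{eq:tay1} gives, for all $v$,
\[
\|g_0+Hv-\nabla f(x+v)\|\le\alpha+\beta\|v\|+\frac\rho2\|v\|^2\le\frac\xi2+\lambda\|v\|^2 .
\]
Apply this at $v=x^+-x$ and at $v=z-x$. As $x^+-x$ minimizes $\Psi$,
\[
\|\nabla f(x^+)\|-\frac\xi2\le\Psi(x^+-x)\le\Psi(z-x)\le\|\nabla f(z)\|+2\lambda\|z-x\|^2+\frac\xi2 .
\]
This is \eqref{eq:key}.

It remains to bound $\xi$. By Theorem~\ref{thm:grad}, $\|\alpha\|_{L^8}\le C\delta_n$, and $\|g_j-\nabla f(x+se_j)\|_{L^8}\le Cd^{1/3}\delta_n$ for $j\ge1$. By \eqref{eq:tay1}, each column of $H-\nabla^2f(x)$ therefore has $L^8$ norm at most
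\[
\frac{\rho s}2+\frac{Cd^{1/3}\delta_n}{s}\le Cd^{1/3}\sqrt{\rho\delta_n}.
\]
By \eqref{eq:mink}, $\|\beta^2\|_{L^4}=\|\beta\|_{L^8}^2\le Cd^{5/3}\rho\delta_n\le C\lambda\delta_n$. Hence $\|\xi\|_{L^4}\le C\delta_n$. \qed

\section{Conclusion and Future Work}

The upper bound of \citet{yu} follows from a gradient estimate at a single point and the comparison inequality \eqref{eq:key}. The argument bounds the gradient at the output, which a regret bound alone does not do when the Hessian is unbounded. It uses $M$ and $R$ only in the analysis.

We have not optimized the universal constant, or the budget beyond which the second term of \eqref{eq:last} dominates. It would be interesting to know whether the gradient bound can be reached, without knowledge of $M$ and $R$, from budgets of order $d^2$ on. That is the range in which \citet{loginov} obtain the regret bound.

\appendix

\section{Detailed Comparison with Earlier Proofs}\label{app:comp}

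Besides tail bounds for two coordinatewise estimators, the upper bound of \citet{yu} needs four arguments about the optimization itself:
\begin{enumerate}
\item a geometric inequality showing that the thresholded Newton step approaches $x^*$;
\item a perturbation bound for that step under errors in the gradient and the Hessian;
\item a moment recursion for the runs in which some step is inaccurate;
\item a separate analysis of the final, ellipsoidally sampled step.
\end{enumerate}
\citet{hong} redo the fourth and rely on the first three. Here \eqref{eq:key} and the induction \eqref{eq:ind} replace all four.

Both methods in Theorem~3 of \citet{loginov} deal with the unbounded Hessian in a dedicated pilot phase, and then run an iterative method. Our proof has no such phase. The unbounded Hessian is dealt with by the choice $z=x^*$ in the same inequality that gives convergence. After Proposition~\ref{prop:step}, the only probabilistic tool is the triangle inequality for moments. Their theorem gives more in other directions: it holds for all $T\ge C_0d^2$ in the present setting, with $C_0$ depending on the class parameters, and it extends to other orders of smoothness. This comparison rests on the description in their main text; we have not examined their supplementary proofs.

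\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $x_{(j)}$ for the $j$th coordinate of $x$. Let $h=(4\rho^2T)^{-1/6}$, so that $2\rho h^3=T^{-1/2}$. For $\sigma\in\{-1,1\}^d$ define
\[
f_\sigma(x)=M\|x\|^2+\rho h^3\sum_{j=1}^d\sigma_j\sin(x_{(j)}/h).
\]
Take $T$ so large that $\rho h<M$ and $\sqrt d\,\rho h^2\le2MR$.

\paragraph{The functions belong to the class.}
The Hessian of $f_\sigma$ is diagonal, with entries $2M-\sigma_j\rho h\sin(x_{(j)}/h)$. The $j$th entry is $\rho$-Lipschitz in $x_{(j)}$ and lies in $(M,3M)$. This gives (A1) and (A2). Next,
\begin{equation}\label{eq:partial}
\sigma_j\,\partial_jf_\sigma(x)=2M\tau+\rho h^2\cos(\tau/h),\qquad\text{where }\tau=\sigma_jx_{(j)} .
\end{equation}
This can vanish only if $|\tau|\le\rho h^2/(2M)$, which gives (A3).

\paragraph{Each wrong sign costs regret.}
The right side of \eqref{eq:partial} increases with $\tau$, so it is at least $\rho h^2$ when $\tau\ge0$. Since the Hessian is at most $3M$ times the identity, comparing $x$ with $x-\nabla f_\sigma(x)/(3M)$ gives
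\begin{equation}\label{eq:cost}
f_\sigma(x)-\min f_\sigma\ge\frac{\|\nabla f_\sigma(x)\|^2}{6M}\ge\frac{\rho^2h^4}{6M}\,\#\{j:\sigma_jx_{(j)}\ge0\}.
\end{equation}

\paragraph{Wrong signs cannot be avoided.}
Fix an algorithm, and let $\Prob_\sigma$ be the law of its queries and observations under $f_\sigma$. If $\sigma$ and $\sigma'$ differ only in coordinate $j$, then $|f_\sigma-f_{\sigma'}|\le T^{-1/2}$ everywhere. The chain rule for relative entropy gives
\[
\mathrm{KL}(\Prob_\sigma\,\|\,\Prob_{\sigma'})=\frac12\sum_{t=1}^T\E_\sigma\big(f_\sigma(x_t)-f_{\sigma'}(x_t)\big)^2\le\frac12 .
\]
By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the two laws are within $1/2$ in total variation. At least one of the events $\sigma_jx_{T,(j)}\ge0$ and $\sigma'_jx_{T,(j)}\ge0$ always occurs, so
\[
\Prob_\sigma[\sigma_jx_{T,(j)}\ge0]+\Prob_{\sigma'}[\sigma'_jx_{T,(j)}\ge0]\ge\frac12 .
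\]
For uniformly random $\sigma$, the count in \eqref{eq:cost} at $x=x_T$ therefore has mean at least $d/4$. Hence
\[
\sR(T;\rho,M,R)\ge\frac{d\rho^2h^4}{24M}=\frac{d\rho^{2/3}}{24\cdot4^{2/3}\,M\,T^{2/3}}\ge\frac{d\rho^{2/3}}{61\,M\,T^{2/3}},
\]
which proves the theorem. \qed

\section{Extension to Noise with Bounded Variance}

This appendix is not needed for the main results. \citet{yu} remark that robust mean estimation can remove their tail assumption. In our proof it suffices to apply the median device of \citet{ny} to nine copies of the estimator.

Suppose only that the noise is conditionally centered with variance at most $1$, and let $n\ge18d^3$. Run Gradient$(x,n/9)$ nine times, and let $\epsilon_1,\dots,\epsilon_9$ be the distances of the outputs from $\nabla f(x)$. The argument of Section~\ref{sec:grad} applies in $L^2$, with orthogonality of martingale differences in place of Burkholder's inequality. It gives $\E\epsilon_i^2\le C\delta_n^2$, conditionally on the earlier runs.

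Return the center of a smallest closed ball that contains five of the outputs. Let $\epsilon$ be the median of the $\epsilon_i$. Five outputs lie within $\epsilon$ of $\nabla f(x)$, so the chosen ball has radius at most $\epsilon$ and contains one of these five. Its center is thus within $2\epsilon$ of $\nabla f(x)$. Since five of the $\epsilon_i$ are at least $\epsilon$, successive conditioning gives
\[
\E\,\epsilon^{10}\le\sum_{I\subset\{1,\dots,9\},\ |I|=5}\E\prod_{i\in I}\epsilon_i^2\le\binom95\,(C\delta_n^2)^5 .
\]
The new estimator therefore satisfies the bound of Theorem~\ref{thm:grad}. The noise enters Section~\ref{sec:upper} only through that bound. So with this estimator Proposition~\ref{prop:step} holds for $n\ge36d^4$, and Theorem~\ref{thm:upper} holds under the variance assumption alone.

\end{document}
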